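# ON CONVERGENCE IN MEAN OF THE KIEFER-WOLFOWITZ PROCEDURE WITHOUT LINEAR UNIMODALITY

Claude

*Autonomous unpublished manuscript*

**1. Summary.** We determine when Venter's almost sure convergence theorem for the Kiefer-Wolfowitz procedure can be strengthened to convergence in mean. Assume his conditions in two or more dimensions. Let the norm of the gradient at large distance $r$ be at least a multiple of $g(r)$, put $G(r)=\int_0^r g$, and suppose that $G^{1/2}$ is concave and $o(r)$. The exact condition for convergence in $q$th mean on all such surfaces is

- $\liminf G(r)/r^{2q/s}>0$ for errors with bounded moments of order $s\ge2$;
- $G(r)/\log r\to\infty$ for independent normal errors;
- $G(r)/(\log r)^{2\gamma}\to\infty$ for bounded errors and the usual gains $a_n=a/n$, $c_n=cn^{-\gamma}$.

For almost sure convergence it is $G(r)\to\infty$. One explicit family of surfaces gives all the lower bounds. On one of them, with the usual gains and coin-tossing errors, the procedure converges almost surely while every moment of its error tends to infinity.

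**2. Introduction and preliminaries.** Let $f$ be a real function on $R^p$ with gradient $D$, observed through $Y(x)=f(x)+Z(x)$. Given a nonrandom point $X_1$ and positive gains $a_n,c_n$, the Kiefer-Wolfowitz (KW) procedure [8] is

$$X_{n+1}=X_n+\frac{a_n}{2c_n}\sum_{i=1}^p e_i\{Y(X_n+c_ne_i)-Y(X_n-c_ne_i)\},\tag{1}$$

where the $e_i$ are the coordinate vectors. We write $\mathcal F_n$ for the past before step $n$, and put $b_n=a_n/c_n$ and $t_n=\sum_{k<n}a_k$. We keep the lettering of Venter [10] for his conditions:

- (a) the second derivatives of $f$ are continuous and bounded;
- (b) $\sup f<\infty$;
- (c) $f$ has a strict local maximum at $\theta$;
- (d) $D$ vanishes only at $\theta$;
- (e) given $\mathcal F_n$, the errors at step $n$ have mean zero and variances bounded by a constant;
- (f) $\sum a_n=\infty$, $\sum a_nc_n<\infty$, $\sum b_n^2<\infty$, $c_n\to0$ and $a_n=O(c_n^2)$.

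The *usual gains* are $a_n=a/n$, $c_n=cn^{-\gamma}$, with $0<\gamma<\frac12$.

Venter proved that under (a)–(f), almost surely (a.s.), $X_n\to\theta$ or $\|X_n\|\to\infty$. He excluded the second alternative under any one of the following conditions at infinity:

- (g) $\liminf\|D(x)\|>0$;
- (g′) $(x-\theta,D(x))\le0$ for all large $x$;
- (g″) $\liminf\|x-\theta\|\,\|D(x)\|>0$.

Conditions (g) and (g″) dispense with linear unimodality, that is, with the requirement that $f$ decrease along rays from $\theta$. However, the classical theory based on that requirement also gives convergence in mean square [5]. We ask how much of this conclusion survives.

Later work on nonconvex surfaces gives a.s. convergence of the gradient to zero [2], [9], and also its convergence in mean square [7]. These results do not control the moments of $X_n-\theta$. The closest positive result known to us is that of Gadat and Panloup [6] for the stochastic gradient method. They obtain rates in $q$th mean under a Kurdyka-Łojasiewicz inequality at infinity whose weakest form is (g). In that case they require error tails lighter than normal, and they note that surfaces of sublinear growth are outside their assumptions. On the negative side, Borkar et al. [3] exhibit an a.s. convergent linear recursion with divergent second moment. There the cause is unbounded multiplicative Markov noise. In our examples the errors are additive, independent and identically distributed (i.i.d.), and the cause is the shape of the surface.

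Call a positive continuous function $g$ on $(0,\infty)$ a *gauge* if $G(r)=\int_0^rg$ is finite and $G^{1/2}$ is concave and $o(r)$ at infinity. Every positive, continuous, nonincreasing function on $[0,\infty)$ is a gauge, as is $r^\beta$ for $|\beta|<1$. Let $\mathcal C(g)$ be the class of surfaces satisfying (a)–(d) and

$$\liminf_{\|x\|\to\infty}\|D(x)\|/g(\|x-\theta\|)>0.\tag{2}$$

Thus (g) and (g″) correspond to the gauges $1$ and $(1+r)^{-1}$.

In the proofs $\theta=0$, and $K,\kappa$ denote positive constants which may change from line to line. Let $\Lambda$ bound the norm of the Hessian of $f$. As in [10], we write (1) as

$$X_{n+1}=X_n+a_n\{D(X_n)+L_n+U_n\}.\tag{3}$$

Here $L_n$ is $\mathcal F_n$-measurable with $\|L_n\|\le p^{1/2}\Lambda c_n$, and $U_n$ has components $\{Z(X_n+c_ne_i)-Z(X_n-c_ne_i)\}/2c_n$. In particular $\|X_{n+1}\|\le K(1+\|X_n\|+\|U_n\|)$, which controls any fixed number of initial steps.

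Put $V=\sup f-f$. For $0<\alpha\le1/\Lambda$ and any vector $v$, Taylor's formula gives

$$V(x+\alpha\{D(x)+v\})\le V(x)-\tfrac12\alpha\|D(x)\|^2+\tfrac12\alpha\|v\|^2.\tag{4}$$

Taking $v=0$ and $\alpha=1/\Lambda$ shows that $\|D\|^2\le2\Lambda V$. Fix $n_0$ such that $a_n\le1/\Lambda$ for $n\ge n_0$, and let $X_n'=E(X_{n+1}\mid\mathcal F_n)$. Apply (4) with $v=L_n$ and then expand $V$ about $X_n'$. For $n\ge n_0$ this yields

$$E\{V(X_{n+1})\mid\mathcal F_n\}\le V(X_n)-\tfrac12a_n\|D(X_n)\|^2+K(a_nc_n^2+b_n^2).$$

By the supermartingale convergence theorem and summation,

$$V(X_n)\text{ converges a.s.},\qquad \sum a_nE\|D(X_n)\|^2<\infty.\tag{5}$$

**3. Main results.** By *normal errors* we mean i.i.d. $N(0,\sigma^2)$ errors with a given $\sigma>0$. By *coin-tossing errors* we mean i.i.d. errors equal to $\pm1$ with equal probabilities. Convergence in $q$th mean is the statement $E\|X_n-\theta\|^q\to0$.

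**THEOREM 1.** *Let $p\ge2$, $q>0$ and $s\ge2$. Fix a gauge $g$, a starting point, and gains satisfying* (f). *All errors are assumed to satisfy* (e).

(i) *$X_n\to\theta$ a.s. for all $f\in\mathcal C(g)$ and all errors if and only if $G(r)\to\infty$.*

(ii) *Convergence in $q$th mean holds for all $f\in\mathcal C(g)$ and all errors with bounded conditional absolute moments of order $s$ if and only if $\liminf_{r\to\infty}G(r)/r^{2q/s}>0$.*

(iii) *With normal errors, it holds for all $f\in\mathcal C(g)$ if and only if $G(r)/\log r\to\infty$.*

(iv) *With the usual gains, it holds for all $f\in\mathcal C(g)$ and all uniformly bounded errors if and only if $G(r)/(\log r)^{2\gamma}\to\infty$.*

*When a condition fails, there is a counterexample in which $f$ is infinitely differentiable, has bounded derivatives of each order $\ge2$, and is a negative definite quadratic form in $x-\theta$ near $\theta$. In* (i), *$P(\|X_n\|\to\infty)>0$ with normal errors. In* (ii)–(iv), *the errors are i.i.d. and symmetric (coin-tossing in* (iv)*), $X_n\to\theta$ a.s., and $\limsup E\|X_n-\theta\|^q=\infty$.*

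The sufficiency in (i) is known in substance. An integral condition of this kind forces coercivity (see Zhong [11]), after which the argument of [10] applies. The main point is necessity in (ii)–(iv).

**PROOF.** *Sufficiency.* In all four cases $G(r)\to\infty$. Choose $r_0$ such that $\|D(x)\|\ge\kappa g(\|x\|)$ for $\|x\|\ge r_0$, and put $G_0=(G-G(r_0))^+$. Along a solution of $\dot x=D(x)$ we have, for almost all $t$,

$$\frac{d}{dt}f(x)=\|D(x)\|\,\|\dot x\|\ge\kappa\Big|\frac d{dt}G_0(\|x\|)\Big|.$$

By (b) the solution is therefore bounded. Its limit points are stationary, so it tends to $0$. Integration shows that $f(0)=\sup f$ and

$$V(x)\ge\kappa G_0(\|x\|).\tag{6}$$

By (d), $V$ vanishes only at $0$. By (5) and (6), a.s. the sequence $X_n$ is bounded and has a subsequence along which $D(X_n)\to0$. Hence $V(X_n)\to0$ and $X_n\to0$ a.s. This proves sufficiency in (i). For the other parts it is enough, by dominated convergence, to show that $X^*=\sup\|X_n\|$ has a finite $q$th moment.

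Put $W=(1+V)^{1/2}$ and $W^*=\sup W(X_n)$. By (6), $G(X^*)\le KW^{*2}$. Since $\|D\|^2\le2\Lambda V$, the first and second derivatives of $W$ are bounded. The martingale differences $d_n=W(X_{n+1})-E\{W(X_{n+1})\mid\mathcal F_n\}$ therefore satisfy

$$|d_n|\le Ka_n\{\|U_n\|+E(\|U_n\|\mid\mathcal F_n)\}.\tag{7}$$

Also $E\{W(X_{n+1})\mid\mathcal F_n\}\le W(X_n')+Kb_n^2$, and (4) gives $W(X_n')\le W(X_n)+Ka_nc_n^2$ for $n\ge n_0$. Thus, for $m\ge n_0$,

$$\sup_{n\ge m}W(X_n)\le W(X_m)+K+M_m,\qquad M_m=\sup_n\Big|\sum_{k=m}^nd_k\Big|.\tag{8}$$

In case (ii), the inequalities of Burkholder [4] and Minkowski bound the $L^s$ norm of $M_m$ by $K(\sum\|d_k\|_{L^s}^2)^{1/2}\le K(\sum b_k^2)^{1/2}$. Hence $EW^{*s}<\infty$, and the condition on $G$ gives $X^{*q}\le KW^{*s}$.

In cases (iii) and (iv), (7) shows that the centred variables $d_k/b_k$ are uniformly conditionally sub-Gaussian. Thus $E(e^{\tau d_k}\mid\mathcal F_k)\le\exp(K\tau^2b_k^2)$ for all real $\tau$. The maximal inequality for the exponential supermartingale gives

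$$P(M_m\ge v)\le2\exp\Big(-\kappa v^2\Big/\sum_{k\ge m}b_k^2\Big).\tag{9}$$

In case (iii) it follows that $E\exp(\kappa W^{*2})<\infty$ for some $\kappa$. This suffices because $\log r=o(G(r))$.

In case (iv), use (4) with $v=L_n+U_n$ to get $V(X_{n+1})\le V(X_n)+Kn^{2\gamma-1}$. Hence $\max_{n\le m}W(X_n)\le Km^\gamma$ with a nonrandom $K$. Since $\sum_{k\ge m}b_k^2\le Km^{2\gamma-1}$, (8) and (9) give $P(W^*>Km^\gamma)\le2e^{-\kappa m}$. Thus $E\exp(\kappa W^{*1/\gamma})<\infty$ for some $\kappa$. This suffices because $\log r=o(G(r)^{1/(2\gamma)})$.

*The surfaces.* We twist an elliptic paraboloid so that it acquires spiral ridges, and then stretch it in one direction. A disturbance of size $h$ can put the procedure on a ridge whose depth is of order $h^2$. After stretching, that ridge rises away from the origin up to a distance $R$ with $G(R)$ of order $h^2$. Spiral surfaces have long served as counterexamples for gradient methods (see [1]); here the effect comes from the stretching.

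Let $p=2$ first. Fix a smooth function $\chi$ on $[0,\infty)$ with $\chi=0$ on $[0,\frac12]$ and $\chi(\rho)=3\log\rho$ for $\rho\ge1$. With $\rho^2=u^2+y^2$, put

$$F(u,y)=-\rho^2-\{u\cos\chi(\rho)+y\sin\chi(\rho)\}^2.\tag{10}$$

For $\lambda=e^{\pi/3}$ and $\rho\ge1$ we have $F(\lambda u,\lambda y)=\lambda^2F(u,y)$. So the derivatives of $F$ of each order $\ge2$ are bounded. In polar coordinates $F=-\rho^2\{1+\cos^2(\phi-\chi)\}$. The curves $\phi-\chi(\rho)=\text{const}$, parametrized by $\rho$, have bounded speed, and $dF/d\rho\le-2\rho$ along them. Therefore

$$\kappa\rho\le\|\nabla F\|\le K\rho.\tag{11}$$

For $u=0$ and $y>1$,

$$F_u=-y\sin2\chi,\qquad F_y=-y(3-\cos2\chi+3\sin2\chi).$$

Choose $y_0>1$ with $\cos2\chi(y_0)=\frac35$ and $\sin2\chi(y_0)=-\frac45$. At $(0,y_0)$ we get $F_u=\frac45y_0$, $F_y=0$ and $F_{yy}=-6$. Hence there are $0<\eta\le\delta\le\frac16$ such that, for $h=y_0$, the rectangle $|u|\le\eta h$, $|y-h|\le3\delta h$ lies in $\rho>1$, and on this rectangle

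$$\tfrac12h\le F_u\le h,\qquad F_y\operatorname{sgn}(y-h)\le-\delta h\ \text{ when }|y-h|\ge\delta h.\tag{12}$$

(First choose $\delta$ so that the bounds on $F_u$ and the bound $F_{yy}\le-2$ hold with $\eta=\delta$, and then decrease $\eta$.) By scaling, (12) holds on the corresponding rectangle for every $h=\lambda^jy_0$, $j\ge0$. We call these numbers *heights*.

Next put $\zeta(r)=\min\{r,(G(r)/G(1))^{1/2}\}$. This function is concave, and equals $r$ on $[0,1]$ and $(G/G(1))^{1/2}$ on $[1,\infty)$. Fix a smooth probability density $\psi$ supported in $[\frac12,1]$. For a parameter $0<\epsilon\le1$ define

$$z(r)=\epsilon\int\zeta(r\tau)\psi(\tau)\,d\tau,\qquad\omega(r)=z(r)/r.\tag{13}$$

Then $z$ is concave and is linear on $[0,1]$. Substituting $v=r\tau$ shows that $z$ is smooth, with $|z^{(j)}(r)|\le K_jr^{1-j}$. The function $\omega$ is nonincreasing and tends to zero, and $0<z'\le\omega\le1$. Concavity of $\zeta$ gives $\frac12\epsilon\zeta\le z\le\epsilon\zeta$ and $z'\ge\frac12\epsilon\zeta'$. Consequently, for $r>1$,

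$$z(r)^2\le\epsilon^2G(r)/G(1),\qquad z(r)z'(r)\ge\epsilon^2g(r)/(8G(1)).\tag{14}$$

Write points of the plane as $(\xi,y)$, with $r^2=\xi^2+y^2$. Our surface is

$$f(\xi,y)=F(u,y),\qquad u=\xi\,\omega(r).\tag{15}$$

Its gradient is $D=(D_1,D_2)=(F_uu_\xi,\ F_y+F_uu_y)$, where

$$u_\xi=\omega\,\frac{y^2}{r^2}+z'\,\frac{\xi^2}{r^2},\qquad u_y=(z'-\omega)\frac{\xi y}{r^2}.\tag{16}$$

Thus $z'\le u_\xi\le1$ and $|u_y|\le\omega$, so that $\|\nabla F\|\le3\|D\|/z'$. Since $\rho\ge z(r)$, (11) gives $\|D\|\ge\kappa zz'$. This proves (d) and, by (14), condition (2).

The derivatives of $u$ of order $j\ge1$ are $O((1+r)^{1-j})$. In a derivative of $f$ of order $j\ge2$, the only unbounded factor is $F_u=O(r)$, and it multiplies a derivative of $u$ of order $j$. Hence each such derivative of $f$ is bounded. In particular the Hessian has a bound $\Lambda_0$ which does not depend on $\epsilon$. Finally, $f<0$ off the origin, and $f$ is a negative definite quadratic form near it. So $f$ belongs to $\mathcal C(g)$ and has the stated smoothness.

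For $p>2$ subtract $x_3^2+\dots+x_p^2$. The bound $\|D(x)\|\ge\kappa(zz')(\|x\|)$ persists. If $r\ge\frac12\|x\|$, it follows from the concavity of $z$. Otherwise $\|D(x)\|\ge\|x\|\ge(zz')(\|x\|)$. The first two coordinates of $X_n$ follow the planar procedure exactly, so from now on $p=2$.

*Motion along a ridge.* Let $h$ be a height so large that $\delta h\ge2$ and $\omega(h/2)\le\delta$. Put

$$S_h=\{|y-h|\le3\delta h,\ z(r)\le\eta h\},\qquad B_h=\{|\xi|\le h,\ |y-h|\le\delta h\},$$

$$\mu_h(r)=z'(r)+\omega(r)h^2/r^2.$$

The function $\mu_h$ is positive, continuous and nonincreasing. On $S_h$ we have $|u|\le\eta h$ and $\frac12h\le y\le\frac32h$, so (16) gives $\mu_h/8\le u_\xi\le3\mu_h$. By (11) and (12), on $S_h$,

$$\|D\|\le Kh,\qquad\tfrac1{16}h\mu_h(r)\le D_1\le3h\mu_h(r),\qquad(y-h)D_2\le0\ \text{ when }|y-h|\ge\delta h.\tag{17}$$

Here $K$ is an absolute constant.

Let $A_m$ be the event that $\|\sum_{j=k}^na_j(L_j+U_j)\|\le1$ for all $n\ge k\ge m$. By (f) and the martingale maximal inequality, there is an $m_0$ such that $P(A_m\mid\mathcal F_m)\ge\frac12$ for $m\ge m_0$. We also require $Ka_n\le\delta/2$ for $n\ge m_0$, with $K$ as in (17). This $m_0$ depends only on the gains and the variance bound, and not on $\epsilon$.

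Suppose that $m\ge m_0$, that $X_m\in B_h$, and that $A_m$ occurs. Write $X_n=(\xi_n,y_n)$. From time $m$ on, any step starting in $S_h$ has length at most $\delta h$. We claim that if $X_m,\dots,X_{n-1}\in S_h$, then

$$\xi_n\ge\xi_k-1\quad(m\le k\le n),\qquad|y_n-h|\le3\delta h.\tag{18}$$

The first inequality follows from $D_1>0$. For the second, suppose $y_n>h+\delta h$, and let $k$ be the last index in $[m,n)$ with $y_k\le h+\delta h$. Then $y_{k+1}\le h+2\delta h$, and $D_2(X_j)\le0$ for $k<j<n$. Hence $y_n\le h+2\delta h+1$. The lower bound is symmetric. Thus the path can leave $S_h$ only by violating $z(r)\le\eta h$.

*Necessity in* (i). If $G$ is bounded, so is $z$. Take $h$ as above with $\eta h\ge\sup z$, and let $m=m_0+1$. With normal errors, $X_m$ has a positive density, so $\{X_m\in B_h\}\cap A_m$ has positive probability. On this event the path stays in $S_h$ forever. Since $\|D\|$ is bounded away from zero on bounded subsets of $S_h$, (5) shows that the path is a.s. unbounded. By (18), $\xi_n\to\infty$.

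*A lower bound at fixed times.* For (ii)–(iv) we may assume that $G$ is unbounded. Indeed, if it is bounded, replace $G^{1/2}$ by $G^{1/2}+\{\log\log(e+r)\}^{1/2}$. This gives a larger gauge, and so a smaller class, for which all three conditions still fail. In particular $X_n\to0$ a.s. in everything that follows.

For large $R$ let $h=h(R)$ be the least height with $\eta h\ge300z(R)$, and put

$$T=T(R)=\frac{32R}{h\,\mu_h(R)}.\tag{19}$$

As $R\to\infty$ we have $h\to\infty$ and $h/R\to0$. So we may suppose $R\ge4h$, and then $T\ge16R/h\to\infty$. By (14),

$$h(R)^2\le K\epsilon^2G(R),\quad\text{with $K$ independent of }\epsilon.\tag{20}$$

We show that, on $\{X_m\in B_h\}\cap A_m$,

$$\xi_n\ge R/2\quad\text{whenever}\quad T\le t_n-t_m\le3T.\tag{21}$$

First, $X_n\in S_h$ whenever $0\le t_n-t_m\le3T$. This holds for $n=m$, since $\|X_m\|\le R$. Suppose it holds up to $n-1$. By (18), $\xi_n\ge-R/2$ and $|y_n|\le R/2$. If $\xi_n>R$, let $k$ be the last index in $[m,n)$ with $\xi_k\le R$. For $k<j<n$, (17) gives $D_1(X_j)\le3h\mu_h(R)$. Therefore

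$$\xi_n\le R+\delta h+1+9Th\mu_h(R)\le290R.$$

In either case $\|X_n\|\le300R$. Since $z(300R)\le300z(R)\le\eta h$, it follows from (18) that $X_n\in S_h$.

Now let also $t_n-t_m\ge T$. If $\xi_k\le3R/4$ for all $k\in[m,n]$, then $\|X_k\|\le R$ for these $k$, and (17) gives

$$\xi_n\ge-h-1+\tfrac1{16}Th\mu_h(R)=2R-h-1>3R/4,$$

a contradiction. So some $\xi_k$ exceeds $3R/4$, and (18) proves (21).

Consequently, for all large $R$,

$$E\|X_n\|^q\ge\tfrac12(R/2)^q\,P(X_m\in B_{h(R)})\quad\text{if }m\ge m_0,\ t_m\le T(R),\ 2T(R)\le t_n\le3T(R).\tag{22}$$

Every large $R$ has such an $n$, and $n\to\infty$ with $R$. It remains to estimate the probability of reaching $B_h$.

*Necessity in* (ii). Take $\epsilon=1$, determine $m_0$ for the variance bound $1$, and put $b=b_{m_0}$. Let $\pi_h\ge0$ be summable over the heights. Let the errors be i.i.d., taking each of the values $\pm2h/b$ with probability $\kappa\pi_hh^{-s}$, and the value $0$ otherwise. Then $E|Z|^s<\infty$. For small $\kappa$ we also have $EZ^2\le1$ and $P(Z=0)\ge\frac12$.

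Suppose all errors in the first $m_0$ steps vanish, except that $Z(X_{m_0}+c_{m_0}e_2)=2h/b$. Then $X_{m_0+1}=x^\circ+(0,h)$, where $x^\circ$ does not depend on $h$. For large $h$ this point is in $B_h$. By (20), and (22) with $m=m_0+1$,

$$E\|X_n\|^q\ge\kappa\,\pi_{h(R)}\,R^qG(R)^{-s/2}.\tag{23}$$

If the condition in (ii) fails, choose $R_j\to\infty$ with distinct heights $h(R_j)$ and with $R_j^qG(R_j)^{-s/2}\ge j2^j$. Put $\pi_{h(R_j)}=2^{-j}$, and $\pi_h=0$ at the other heights. The right side of (23) then tends to infinity along $R_j$.

*Necessity in* (iii). Again put $b=b_{m_0}$. Given $\mathcal F_{m_0}$, the vector $X_{m_0+1}$ is normal with covariance $\frac12\sigma^2b^2I$. For large $h$, its mean has norm at most $h$ with probability at least $\frac12$. The set $B_h$ has area at least $1$ and lies in the disc of radius $2h$. Hence $P(X_{m_0+1}\in B_h)\ge\exp\{-10h^2/(\sigma^2b^2)\}$ for large $h$. By (20) and (22),

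$$E\|X_n\|^q\ge\tfrac12(R/2)^q\exp\{-K\epsilon^2G(R)\},\tag{24}$$

with $K$ independent of $\epsilon$. If the condition in (iii) fails, then $G(R_j)\le A\log R_j$ for some constant $A$ and some $R_j\to\infty$. Choose $\epsilon$ with $K\epsilon^2A\le q/2$. The right side of (24) then tends to infinity along $R_j$.

*Necessity in* (iv). With coin-tossing errors, the two components of $U_n$ are independent, and each takes each of the values $\pm1/c_n$ with probability $\frac14$. For large $h$, we have $\|D(X_n)+L_n\|\le5\Lambda_0h$ whenever $\|X_n\|\le4h$. Let $m_1$ be the first index with $1/c_{m_1}\ge10\Lambda_0h$. Put $m=Nm_1$, where $N$ is a fixed integer with $a\log N\ge1/\Lambda_0$. Then $m\le Kh^{1/\gamma}$. Since $X_n\to0$ a.s., $P(\|X_{m_1}\|\le h)\ge\frac12$ for large $h$.

Suppose that $\|X_{m_1}\|\le h$. Suppose also that, for $m_1\le n<m$, each component of $U_n$ equals $\pm1/c_n$, with the sign pointing from $X_n$ towards the corresponding coordinate of $(0,h)$ (take $+$ at a tie). The latter event has conditional probability $16^{-(m-m_1)}$.

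While $\|X_n\|\le4h$, each coordinate then moves in the direction of its target by an amount between $b_n/2$ and $3b_n/2\le1$. A distance $d$ from the target thus becomes at most $\max(d-b_n/2,\,1)$. The initial distances are at most $h$ and $2h$, so by induction the path stays in the disc of radius $4h$. Moreover

$$\sum_{n=m_1}^{m-1}b_n/2\ge5\Lambda_0h\,a\log N\ge5h.$$

At time $m$ both distances are therefore at most $1$, and $X_m\in B_h$. It follows that $P(X_m\in B_h)\ge\exp(-Kh^{1/\gamma})$.

If the condition in (iv) fails, there is a constant $A$ such that $G(R)\le A(\log R)^{2\gamma}$ for arbitrarily large $R$. For such $R$, $t_m=O(\log h)$ is eventually less than $16R/h\le T(R)$. So (20) and (22) give

$$E\|X_n\|^q\ge\tfrac12(R/2)^q\exp\{-K(\epsilon^2G(R))^{1/(2\gamma)}\},\tag{25}$$

with $K$ independent of $\epsilon$. Choosing $\epsilon$ with $K(\epsilon^2A)^{1/(2\gamma)}\le q/2$ completes the proof. ∎

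On these surfaces the mean square error can grow almost as fast as (a)–(f) permit.

**THEOREM 2.** *Under* (a)–(f), *$E\|X_n-\theta\|^2=O(t_n)$. For $p\ge2$ the following hold.*

(i) *There is a single surface satisfying* (a)–(d) *on which $X_n\to\theta$ a.s. whenever* (e) *and* (f) *hold, and on which*

$$E\|X_n-\theta\|^q\ge t_n^{\,q/2-o(1)}\quad\text{for every }q>0\text{ and every }X_1.$$

*This bound holds for normal errors with any gains satisfying* (f), *and for coin-tossing errors with the usual gains.*

(ii) *For $0\le\beta<1$ and any gains satisfying* (f), *there are $f\in\mathcal C(r^\beta)$ and i.i.d. symmetric errors of finite variance such that $E\|X_n-\theta\|^2\ge t_n/(\log t_n)^2$ for all large $n$.*

**PROOF.** By the Cauchy-Schwarz inequality and (5), $E\|\sum_{k<n}a_kD(X_k)\|^2\le Kt_n$. The sums $\sum_{k<n}a_k(L_k+U_k)$ are bounded in mean square. The upper bound follows from (3).

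The function $T(R)$ in (19) tends to infinity. It is continuous except at the isolated points where $h(R)$ increases, and there it jumps downwards. It therefore takes every sufficiently large value. So for *every* large $n$ we may apply (22) with an $R=R_n$ such that $2T(R_n)=t_n$, and $R_n\to\infty$. Note also that $z'(R)\le\mu_h(R)\le2\omega(R)$.

For (i) take $G(r)=\log\log(e+r)$ and $\epsilon=1$. Theorem 1(i) gives a.s. convergence. By (14), $h(R)=R^{o(1)}$ and $\mu_h(R)=R^{-1+o(1)}$. Hence $R_n=t_n^{1/2+o(1)}$. The exponential factors in (24) and (25) are $R^{-o(1)}$, which proves the assertion.

For (ii) take $g(r)=r^\beta$. Then $h(R)$, $\mu_h(R)$ and $T(R)$ have the exact orders $R^{(1+\beta)/2}$, $R^{(\beta-1)/2}$ and $R^{1-\beta}$. Use (23) with $q=s=2$ and $\pi_h=(\log h)^{-3/2}$, which is summable over the heights. This gives $E\|X_n\|^2\ge\kappa t_n(\log t_n)^{-3/2}$. ∎

**4. Discussion.** 1. For $p\ge2$ and $g(r)=r^\beta$, $|\beta|<1$, Theorem 1(ii) guarantees convergence in $q$th mean exactly when $q\le s(1+\beta)/2$. Thus Venter's conditions (a)–(g) imply $E\|X_n-\theta\|\to0$, and the exponent $1$ cannot be raised. To guarantee convergence in mean square under (g), error moments of order four suffice, and no lower order does.

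2. Condition (g″) is not the limit for a.s. convergence, since a gradient of order $1/(r\log r)$ is enough. It does lie at the boundary for convergence in mean with normal errors. For each $q>0$, convergence in $q$th mean fails on some surface satisfying (g″), whereas it holds throughout $\mathcal C(g)$ whenever $rg(r)\to\infty$. For bounded errors and the usual gains (g″) is sufficient. In that case a gauge of order $r^{-1}(\log r)^{-\nu}$ guarantees convergence in $q$th mean exactly when $\nu<1-2\gamma$.

3. In his third remark Venter doubted that escape to infinity could be excluded for $p>1$, and reported an example without bounded second derivatives. Theorem 1(i) gives examples satisfying all of (a)–(f), with the gradient bounded below as in (2) by any prescribed integrable gauge.

4. The loss of moments is due to dropping linear unimodality. Under (a)–(f) and (g′), errors with bounded conditional moments of order $s\ge2$ give convergence in $s$th mean, without any condition (2). Since (g′) is automatic for $p=1$, the restriction $p\ge2$ in Theorem 1 is needed.

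To prove this, let (g′) hold for $\|x\|>r_0>0$. Take $W(x)=\varphi(\|x\|)$, where $\varphi$ is smooth and convex, vanishes on $[0,2r_0]$, and has slope $1$ eventually. For $n\ge n_0$, the norm of $x+a_nD(x)$ is at most $2r_0$ if $\|x\|\le r_0$, and at most $(1+\Lambda^2a_n^2)\|x\|$ otherwise. With $d_n$ defined as before, we get

$$W(X_{n+1})\le(1+Ka_n^2)W(X_n)+K(a_n^2+a_nc_n+b_n^2)+d_n.$$

Divide by the partial products of the convergent product $\prod(1+Ka_k^2)$ and argue as after (8). This shows that $\sup\|X_n\|$ has a finite $s$th moment. Then (5) gives $X_n\to0$ a.s. by Venter's argument, and dominated convergence applies.

5. Parts (i)–(iii) of Theorem 1 also hold for the stochastic gradient method $X_{n+1}=X_n+a_n\{D(X_n)+U_n\}$ with $\sum a_n=\infty$ and $\sum a_n^2<\infty$, the errors being the components of $U_n$. In the proof one puts $L_n=0$ and $b_n=a_n$, and places the atoms in (ii) at $\pm h/b$. In particular, under (g), finite variance does not ensure a bounded mean square error for that method, even with a Lipschitz Hessian and a nondegenerate maximum as in [6].

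6. The sufficiency proofs do not use the concavity of $G^{1/2}$ or the condition $G=o(r^2)$. The examples use both, and we make no claim of necessity for irregular $g$. Part (iv) is proved only for the usual gains.
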